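# Fairly Allocating Dynamic Indivisible Items to Any Number of Additive Agents with Almost Linearly Many Adjustments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $T$ indivisible goods arrive one at a time and that their allocation among $n$ agents must be *envy-free up to one item (EF1)* after every arrival. Moving an allocated item to another agent is an *adjustment*. For additive valuations, He et al. proved that $\Omega(T)$ adjustments are necessary and $O(T^{3/2})$ suffice. Yang obtained $O(mT)$ when each agent has at most $m$ distinct item values.

We show that the correct exponent is $1$. For any number of agents with arbitrary nonnegative additive valuations, we give a deterministic polynomial-time online EF1 algorithm that makes $O(T\log T)\cdot n^{o(1)}$ adjustments in total. The total is at most $T^{1+o(1)}$ uniformly over all $n$ and all item values. Additivity cannot be dropped: for two agents with general monotone valuations, every deterministic online EF1 algorithm needs $\Omega(T^2)$ adjustments.

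## 1 Introduction

Indivisible goods cannot always be divided without envy, and the standard substitute is EF1, which allows envy that disappears when one item is removed from the envied bundle. When all items are known, EF1 allocations exist and are easy to find [13]. When items arrive online and assignments are final, EF1 is out of reach [3].

He et al. [9] therefore asked how many earlier decisions must be revised to keep the allocation EF1 at all times. Starting afresh in every round costs $O(T^2)$ adjustments. For additive valuations, they showed that the answer is $\Theta(T)$ for two agents and lies between $\Omega(T)$ and $O(T^{3/2})$ for more. Yang [16] gave an algorithm with $O(mT)$ adjustments, where $m$ is the largest number of distinct item values of an agent, and posed the remaining gap as an open problem. For unrestricted values, $m$ can equal $T$.

There are two obstacles. First, EF1 is an exact condition, so arbitrarily small differences in value can decide whether it holds. Second, $n$ may be polynomial in $T$. An algorithm that spends $\mathrm{poly}(n)$ adjustments per arrival then gives no almost linear bound.

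### 1.1 Our Contributions

Our main result (Theorem 3.3) is a deterministic online EF1 algorithm for nonnegative additive valuations that makes
$$O\!\left(T\log T\cdot 2^{c\sqrt{\log n\log\log n}}\right)$$
adjustments, where $c$ is an absolute constant. It does not know $T$ and assumes nothing about the range or precision of the values. The bound concerns the total over all rounds, and it closes the gap up to a factor $T^{o(1)}$. We also prove a quadratic lower bound for general monotone valuations (Theorem 5.1).

| Valuations | Lower bound | Upper bound |
|---|---|---|
| Additive, earlier work | $\Omega(T)$ [9] | $O(T^{3/2})$ [9], $O(mT)$ [16] |
| Additive, any $n$ | $\Omega(T)$ [9] | $T^{1+o(1)}$ (Theorem 3.3) |
| General monotone, $n=2$ | $\Omega(T^2)$ (Theorem 5.1) | $O(T^2)$ |

*Table 1: Adjustments made by deterministic online EF1 algorithms.*

The algorithm keeps most items in large, rarely rebuilt piles whose combined envy is small and acyclic. The other items occupy $n^{o(1)}$ layers, each with at most one item per agent. We show that a layer can be updated at polylogarithmic amortized cost (Lemma 3.1). The main technical step shows that almost all of a new pile can be added to the older piles, without changing them, so that envy stays small and exactly acyclic (Lemma 3.2).

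### 1.2 Related Work

**Dynamic fair division.** We take the layered structure from Yang [16]. From He et al. [9] we take the idea of pairing a large pile with a small one in which the agents have the opposite priority. Huang and Teh [11] maintain EF1 through reassignments that harm no agent, with a quadratic bound on their number. Teh et al. [15] study reassignment in online house allocation with subsidies.

**Online algorithms with recourse.** Gupta et al. [8] maintain low discrepancy with few sign changes. Their bounds grow with the dimension and do not give EF1. Lemma 3.1 is an analogue, for preferences, of the $O(\log^2 n)$ bound of Bernstein et al. [5] for online matching. Our rebuilding schedule is the logarithmic method [4].

**Tools.** We remove Hall violators as Gan et al. [7] do, and we use the eating algorithm [6] round by round as in [2]. The weights in Section 4 are multiplicative weights [1]. The cancellations in Section 4.2 resemble recursive rewinding in cryptography [12].

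## 2 Preliminaries

There are $n\ge2$ agents. Logarithms are binary, and $h=\lceil\log n\rceil$. In round $t$, item $g_t$ arrives and its values $v_i(g_t)\ge0$ are revealed. The algorithm then returns a partition $A^t=(A^t_1,\dots,A^t_n)$ of $M_t=\{g_1,\dots,g_t\}$. Every item of $M_{t-1}$ whose owner differs in $A^{t-1}$ and $A^t$ counts as one adjustment. Valuations are additive except in Section 5. Statements about running time assume rational values.

**Definition 2.1 (EF1).** An allocation $A$ is *EF1* if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j-g)$.

**Definition 2.2 (Ordered allocation).** An allocation $F$ of some of the items is *$a$-ordered* if $v_i(F_j)\le v_i(F_i)+a$ for all $i,j$, and the agents can be ordered so that $v_i(F_j)\le v_i(F_i)$ whenever $i$ precedes $j$.

We use the following procedure three times. There are *objects*, which are items or disjoint bundles, and *active* agents. Each agent has a *level*, initially $0$. An object is *acceptable* to her if its value reaches a threshold that decreases with her level.

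A *$q$-repair* repeats the following step while possible. Find a nonempty set $X$ of active agents such that fewer than $q|X|$ remaining objects are acceptable to at least one member of $X$. Remove these objects and raise the level of every member of $X$ by one. An application may *retire* agents along the way, making them inactive.

- **(R1)** After the repair, the active agents have disjoint sets of $q$ acceptable remaining objects each, by Hall's theorem.
- **(R2)** At most $q$ objects are removed per level raise.
- **(R3)** Once an agent has left a level, no object acceptable to her at that level remains.

Each step can be carried out by a bipartite matching computation.

## 3 Additive Valuations

We first show how to update one layer. We then give the main algorithm, deferring one lemma to Section 4.

### 3.1 Updating a Layer

A *layer* $C$ has one slot $C_i$ for each agent $i$, which is empty or holds one item. Agent $i$ *wants* item $x$ if her slot is empty or $v_i(x)>v_i(C_i)$.

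An inserted item starts out *free*. In a *move*, an agent who wants the free item takes it, and her previous item, if any, becomes free. The insertion ends when an empty slot is filled, or when a free item that nobody wants is *ejected*. Thus only a full layer ejects items, and every agent values her slot at least as much as every item ejected so far.

We also need a coarse form of priority. Fix a priority order of the agents and *grades* $\gamma_i(x)\in\{0,\dots,J\}$ that are nondecreasing functions of $v_i(x)$. An empty slot has value and grade $0$. The layer is *stable* if $\gamma_i(C_j)\le\gamma_i(C_i)$ whenever $i$ has priority over $j$.

For an item $x$ of the layer, held or free, let $\deg(x)$ be the number of agents who want it. Draw an arc from $x$ to $C_i$ for each such agent $i$. A pair $(i,x)$ is *good* if $i$ wants $x$ and
$$\sum_{y:\ i\text{ wants }y,\ v_i(y)\le v_i(x)}\frac1{\deg(y)}\ \ge\ \frac12. \tag{1}$$

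> **Algorithm 1: Layer Insertion.** Repeat the following *phase* until the insertion ends.
>
> 1. If some agent grades the free item above her slot, the highest-priority such agent takes it. This is a *forced* move.
> 2. Otherwise, if a slot is empty, put the free item there.
> 3. Otherwise, find a shortest path from the free item to an item $y$ that is unwanted or lies in a good pair $(i,y)$. Make the moves along the path, so that $y$ becomes free. In the first case, eject $y$. In the second, let $i$ take $y$ if she still wants it. If a forced move is available before any of these moves, make it instead and end the phase.

**Lemma 3.1.** *Starting from an empty layer, Algorithm 1 keeps the layer stable and processes any $r$ insertions with $O((r\log n+nJ)\log n)$ moves.*

*Proof.* No agent's own grade ever falls. When an agent takes an item, no agent of higher priority grades it above her own slot. Hence the layer stays stable.

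We next show that the path in Step 3 exists and is short. Let $X$ be a nonempty set of wanted items, none in a good pair. Let every $x\in X$ send mass $1/\deg(x)$ to each agent who wants it. Each agent receives less than $1/2$, because (1) fails for the best item she wants in $X$. So more than $2|X|$ agents want an item of $X$, and they hold distinct items. The ball around the free item therefore doubles with each unit of radius until it contains a suitable $y$. The path has length at most $h$, and a phase has at most $h+1$ moves.

Let $\Phi=\sum_x H_{\deg(x)}$, where $H_k$ is the $k$-th harmonic number. Degrees never increase, and an insertion adds at most $H_n$ to $\Phi$. After a completed phase with a good pair $(i,y)$, agent $i$ wants none of the items counted in its sum (1). So $\Phi$ has fallen by at least $1/2$. Every other phase ends an insertion or raises a grade. There are thus at most $2rH_n+r+nJ$ phases. ∎

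### 3.2 Upper Bound for EF1

The piles are built with the following lemma.

**Lemma 3.2 (Extension).** *There are integers $R\geq16$ and $K_0\geq1$, depending only on $n$ and bounded by $O(1)\cdot2^{O(\sqrt{\log n\log\log n})}$, with the following property. Let $F$ be $a$-ordered, where $0<a\le1$. Let $P$ be a set of further items with values in $[0,1]$. In polynomial time, one can add all but at most*
$$\max\{|P|/(2R),\ nK_0a^{-4}\}$$
*items of $P$ to $F$ so that the result is $R^{1/4}a$-ordered.*

Set
$$a_\ell=\tfrac12R^{-\ell/4},\qquad U_\ell=nK_0a_\ell^{-4}=16nK_0R^\ell,\qquad B=2U_1/n.$$
The algorithm maintains three structures, all initially empty.

- The *top layer* $C^0$ has all grades zero. The items it ejects are called *released*.
- The *piles* $F^1,F^2,\dots$ are allocations of disjoint sets of released items. We write $F^{\ge\ell}$ for the union of the piles from $\ell$ on.
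- The *buffer* consists of layers $C^1,\dots,C^B$ and holds the other released items. Items enter it at $C^1$, and an item ejected from $C^x$ is inserted into $C^{x+1}$.

Each agent has a *scale* $s_i$, initially $0$. Let $\bar v_i(g)=\min\{v_i(g),s_i\}$. The buffer uses $J=2B$ and $\gamma_i(g)=\lfloor J\bar v_i(g)/s_i\rfloor$. When $s_i=0$, we read both $\gamma_i$ and $v_i/s_i$ as zero. The initial priority is arbitrary.

> **Algorithm 2: EF1 Algorithm for Additive Valuations.** In each round:
>
> 1. Insert the new item into $C^0$. If nothing is released, go to Step 4. Otherwise let $r$ be the number of items released so far.
> 2. If $U_1\nmid r$, insert the released item into the buffer.
> 3. If $U_1\mid r$:
>    - Set each $s_i$ to agent $i$'s largest value for a released item.
>    - For every $\ell\geq 1$ with $U_\ell\mid r$, in decreasing order, rebuild pile $\ell$. To do so, apply Lemma 3.2 with valuations $v_i/s_i$, allocation $F^{\ge\ell+1}$ and $a=a_\ell$, where $P$ consists of the released items outside $F^{\ge\ell+1}$. The added items form $F^\ell$.
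>    - Empty the buffer and set its priority to the reverse of the order of $F^{\ge1}$. Insert all released items outside the piles into it.
> 4. Return the union of the top layer, the piles and the buffer.

**Theorem 3.3.** *For any number of agents with nonnegative additive valuations, Algorithm 2 is a deterministic polynomial-time EF1 algorithm that makes $O\big(T\log T\cdot2^{c\sqrt{\log n\log\log n}}\big)$ adjustments, for an absolute constant $c$. It makes at most $T^{1+o(1)}$ adjustments, uniformly in $n$.*

*Proof.* **The piles.** We claim that right after pile $\ell$ is rebuilt, $F^{\ge\ell}$ is $a_{\ell-1}$-ordered for the valuations $v_i/s_i$ and omits at most $U_\ell$ released items. Both properties also hold at the start.

Consider a rebuild of pile $\ell$. By induction, $F^{\ge\ell+1}$ is $a_\ell$-ordered, since it has not changed since its last rebuild and scales only grow. It omits at most $2U_{\ell+1}=2RU_\ell$ released items. Lemma 3.2 now gives the claim. In particular, the buffer never holds more than $2U_1=nB$ items, so $C^B$ never ejects one.

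**Fairness.** Let $A$ be a returned allocation, let $F=F^{\ge1}$, and fix agents $i\neq j$. If $C^0_j$ is empty, nothing has been released and $A_j=\emptyset$. Otherwise, taking $C^{B+1}$ to be empty,
$$v_i(A_i)-v_i(A_j-C_j^0)=v_i(F_i)-v_i(F_j)+\sum_{x=0}^{B}\big(v_i(C_i^x)-v_i(C_j^{x+1})\big). \tag{2}$$
Every term of the sum is nonnegative, because the items in $C^{x+1}$ were ejected from $C^x$. If $s_i=0$, or if $i$ precedes $j$ in the order of $F$, then (2) is nonnegative.

Otherwise $i$ has priority over $j$ in the buffer. Stability gives $\bar v_i(C_i^x)\ge\bar v_i(C_j^x)-s_i/J$ for $1\le x\le B$. Also $\bar v_i(C_i^0)=s_i$. Truncation does not increase a nonnegative difference, so the sum in (2) is at least
$$\sum_{x=0}^{B}\big(\bar v_i(C_i^x)-\bar v_i(C_j^{x+1})\big)\ge s_i-\frac{Bs_i}{J}=\frac{s_i}2.$$
Since $v_i(F_j)-v_i(F_i)\le a_0s_i=s_i/2$, the allocation is EF1.

**Adjustments.** The top layer makes $O(T\log^2n)$ moves. A rebuild of pile $\ell$ involves at most $2RU_\ell$ items and occurs at most $\lfloor T/U_\ell\rfloor$ times. The piles therefore cost $O(RT\log T)$.

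From one emptying of the buffer to the next, each of its layers receives at most $2U_1$ items. As $nJ=4U_1$, Lemma 3.1 bounds the cost of this period by $O(BU_1\log^2n)$. There are at most $T/U_1$ emptyings. Before the first one all grades are zero, and the cost is $O(BT\log^2n)$.

The total is $O(RT\log T+BT\log^2n)$ with $B=32K_0R$, which gives the stated bound. If $n\ge T$, every item goes directly into an empty slot of $C^0$ and there are no adjustments. If $n<T$, the bound is $T^{1+o(1)}$. Each round makes polynomially many calls to Algorithm 1 and Lemma 3.2. ∎

## 4 Extending an Ordered Allocation

We need two tools to prove Lemma 3.2. The first makes envy much smaller than the largest item value. The second removes envy cycles at a controlled loss.

### 4.1 Bundles with Small Envy

**Lemma 4.1.** *There is an absolute constant $c_0$ with the following property. Suppose that $N\ge2$ agents have values in $[0,1]$ for at least $4NK$ items, where $K$ is a positive integer. In polynomial time, one can find disjoint bundles $G_1,\dots,G_N$ of $K$ items each such that, for all $i,j$,*
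$$v_i(G_j)\le v_i(G_i)+c_0\sqrt{\log N}\,K^{-1/4}.$$

*Proof.* We may assume $K\ge16$. Let the threshold at level $\ell$ be $1-(\ell+1)/K$. For $e=1,\dots,K$, do the following.

1. Run a $1$-repair, and let $\tau_i^e$ be agent $i$'s largest value for a remaining item.
2. Remove a matching $X^e$ of the agents to acceptable items. By (R3), $v_i(X_i^e)\ge\tau_i^e-1/K$.
3. For one unit of time, let every agent eat a favorite available item at unit speed, switching only when it is exhausted. Remove all touched items. At most $N$ are fully eaten and at most $N$ are partly eaten.

As long as nobody has left level $K-1$, (R2) shows that at least $4N$ items remain throughout every repair. All items are acceptable at level $K-1$, so nobody leaves it and the items do not run out.

By the Birkhoff–von Neumann theorem, the amounts eaten in step $e$ are the marginals of a random matching $Y^e$. Draw these matchings independently. Each agent will receive $X_i^e$ for equally many indices $e$, chosen to suit her, and $Y_i^e$ for the others.

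Fix $i$. Put $\tau_i^{K+1}=0$ and $d_e=\tau_i^e-\tau_i^{e+1}$, so that $d_e\geq0$ and $\sum_e d_e\le1$. Define
$$\phi_e(g)=\min\{\tau_i^e-v_i(g),\,d_e\},\qquad \Delta_e=\mathbb E\,\phi_e(Y_i^e).$$
Agent $i$ eats only items worth at least $\tau_i^{e+1}$, so $v_i(Y_i^e)=\tau_i^e-\phi_e(Y_i^e)$. At each moment she weakly prefers what she eats to what any agent $j$ eats. Hence $\mathbb E\,\phi_e(Y_j^e)\ge\Delta_e$.

Let $r=\lceil K^{1/2}\rceil$ and $r'=\lceil K^{3/4}\rceil$, and note that $r+r'\le K$. Let $\mathcal C_i$ consist of the $r$ indices with largest $d_e$. Let $\mathcal P_i$ consist of $\mathcal C_i$ and the $r'$ other indices with largest $\Delta_e$. These sets are not random. Bundle $G_i$ contains $X_i^e$ for $e\in\mathcal P_i$ and $Y_i^e$ otherwise. For $j\ne i$,
$$v_i(G_j)-v_i(G_i)\le\frac{r+r'}K+\sum_{e\notin\mathcal P_i}\phi_e(Y_i^e)-\sum_{e\notin\mathcal P_j\cup\mathcal C_i}\phi_e(Y_j^e).$$
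The expected difference of the two sums is at most
$$\sum_{e\in\mathcal P_j\setminus\mathcal C_i}\Delta_e-\sum_{e\in\mathcal P_i\setminus\mathcal C_i}\Delta_e\le\frac r{r'}.$$
Indeed, the first sum here has at most $r+r'$ terms, the second has the $r'$ largest terms outside $\mathcal C_i$, and every further such term is at most $1/r'$.

Outside $\mathcal C_i$ we have $d_e\le1/r$, so $\sum_{e\notin\mathcal C_i}d_e^2\le1/r$. Hoeffding's inequality [10] says that a sum of independent variables with ranges $[0,d_e]$ deviates from its mean by $y$ in a given direction with probability at most $\exp(-2y^2/\sum d_e^2)$. For $y=\sqrt{2\ln N/r}$, this is at most $N^{-4}$ for each of the $N^2$ relevant sums. Some outcome therefore has envy at most
$$(r+r')/K+r/r'+2y=O(\sqrt{\log N}\,K^{-1/4}).$$
The method of conditional expectations, applied to the exponential moments in Hoeffding's bound, finds one deterministically [14]. ∎

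### 4.2 Reordering the Agents

Let $L=5h^2$, let $z$ be the least positive integer with $L^{z(z+1)/2}\ge n$, and put
$$\rho=(8L)^z=O(1)\cdot2^{O(\sqrt{\log n\log\log n})}.$$

Suppose that an $a$-ordered allocation has order $1,2,\dots$ and that each agent is to receive one more object. Picking in this order keeps envy acyclic, but a late agent may lose every object she likes. She can safely move ahead of other agents if she prefers her new object to theirs by a margin of $a$. The next lemma arranges such margins.

**Lemma 4.2.** *Let $a>0$ and $s\le n$. Suppose that agents $1,\dots,s$ own disjoint sets of $\rho$ objects each, and that agent $i$ values each of her objects at least $f_i$. In polynomial time, one can assign distinct objects $o_i$ with $v_i(o_i)\ge f_i-\rho a$ and find a new order of the agents such that, whenever $i$ precedes $j$ in it,*
$$v_i(o_j)\le\begin{cases}v_i(o_i)&\text{if }i<j,\\ v_i(o_i)-a&\text{if }i>j.\end{cases}$$

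*Proof.* We show by induction on $t$ that the statement holds with $\rho_t=(8L)^t$ in place of $\rho$ whenever $s\le\min\{n,L^{t(t+1)/2}\}$. For $t=0$ there is at most one agent. Let $t\ge1$, and put
$$q=\rho_{t-1}+1,\qquad u=qa.$$
Agent $i$'s threshold at level $\ell$ is $f_i-\ell u$.

**The process.** Agents take *turns*, which may later be cancelled. At any time, the *standing* turns are those of agents $1,\dots,p$ for some $p$. For $x\le p$, *gap $x$* is the period between standing turns $x-1$ and $x$, with gap $1$ beginning at the start. Gap $p+1$, the *current gap*, is the period since the last standing turn. An agent retires as soon as the current gap contains two raises of her level.

Initially $p=0$, and all agents are active and have weight $1$. Repeat the following iteration while $p<s$.

1. Run a $q$-repair.
2. Increase $p$ by one and give agent $p$ a turn. If she is active, she removes a favorite remaining object and stays active.
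3. For each $j=1,2,\dots$ with $2^j\mid p$, in increasing order, *test* the interval $I=\{p-2^j+1,\dots,p\}$. Let $D_I$ be the set of active agents with at least two raises in total in the gaps indexed by $I$.
   - If $D_I$ has weight less than $|I|$, multiply the weight of each member by $1+1/(2h)$.
   - Otherwise cancel the turns in $I$, decrease $p$ by $|I|$, and end the iteration.

Objects removed in cancelled turns stay removed. A cancellation merges the gaps indexed by $I$ into the current gap, so all members of $D_I$ retire.

**There are at most $4s$ turns.** Let $\Lambda$ be the number of turns so far. An interval is tested again only after all its turns have been cancelled. So each turn takes part in at most one test of each size, and the tested intervals have total length at most $h\Lambda$. The total weight of all agents is therefore at most $s+\Lambda/2$.

The number of cancelled turns is at most the weight of the retired agents. Hence $\Lambda\le s+(s+\Lambda/2)$, which gives $\Lambda\le4s$. In particular, the process ends.

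**Levels are at most $L$.** Consider an agent who is active at the start of an iteration. Each gap contains at most one of her raises. Suppose that $y$ of the gaps $1,\dots,p$ contain one.

The set $\{1,\dots,p\}$ splits into at most $h$ maximal dyadic intervals. A binary tree with $y'$ marked leaves has at least $y'-1$ nodes with two or more marked leaves below them. So she has belonged to $D_I$ in at least $y-h$ tests without cancellation. Before each such test her weight was less than $2^h$, and it at least doubles every $2h$ such tests. Thus $y-h\le2h^2$, and her level at the end of the iteration is at most $y+2\le L$.

**Few agents are raised.** Let $D$ be the set of agents who ever leave level $0$. By (R3), all their own objects are removed. By (R2) and the two bounds above,
$$\rho_t|D|\le4s+qL|D|\le4s+\rho_t|D|/4.$$
Hence $|D|\le8s/\rho_t\le L^{t(t-1)/2}$.

**The assignment.** From now on, turns and gaps are those standing at the end. An agent who is active at her turn receives the object she removed in it. Every other agent $i$ retired in some gap $x\le i$, and we put her in the group $S_x\subseteq D$.

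At the start of gap $x$, each $i\in S_x$ is active at some level $\ell_i$. At that moment, the members of $S_x$ have disjoint sets of $\rho_{t-1}$ acceptable objects each. For $x=1$ they can use their own objects. For $x>1$ this follows from (R1), as turn $x-1$ removed at most one object.

Apply the induction hypothesis to $S_x$ and these objects. Each $i\in S_x$ receives value at least $f_i-\ell_iu-\rho_{t-1}a$. During gap $x$ she leaves both level $\ell_i$ and level $\ell_i+1$. By (R3), every object remaining after the gap is worth less than
$$f_i-(\ell_i+1)u\le v_i(o_i)-a \tag{3}$$
to her. In particular, the objects used for $S_x$ were all removed during gap $x$, so all assigned objects are distinct. Every agent $i$ receives value at least $f_i-Lu-\rho_{t-1}a\ge f_i-\rho_ta$.

Order the agents as $S_1,1,S_2,2,\dots,S_s,s$, where members of groups appear only in their groups and each group has its inductive order. Pairs inside a group satisfy the claim by induction. By (3), a member of a group has margin $a$ over everyone after that group. Finally, an agent $i$ served at her turn is followed only by agents $j>i$, whose objects were available when she picked.

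The groups are disjoint and the recursion has depth at most $z$, so the running time is polynomial. ∎

### 4.3 Proof of the Extension Lemma

Lemma 4.2 assigns only a $1/\rho$ fraction of its objects, whereas Lemma 3.2 must allocate nearly all of $P$. We therefore allocate most items by round-robin in the old order and use Lemma 4.2 only for a small final part of each bundle. Agents who fare badly in a round-robin get access to another with fewer participants.

*Proof of Lemma 3.2.* Number the agents in the order of $F$. Define
$$\alpha=32R,\qquad E=16h\alpha\lceil\ln 4R\rceil,\qquad \kappa=h+3E/\alpha,\qquad \mu=6\rho\kappa^2h^3.$$
Let $R\geq 16$ be the least power of $16$ with $2\mu\le R^{1/4}$. Since $\mu=O(\rho h^5\log^2R)$, we have $R=\rho^{O(1)}$. Also put
$$Z=E(\mu+1),\qquad \eta=a/Z,\qquad q=\mu\rho,\qquad k=q(Z+1),\qquad b=6\rho a.$$
The integers $\alpha,E,\kappa,\mu,Z,q,k$ are all $R^{O(1)}$. We choose $K_0=R^{O(1)}$ in Step 1. If $|P|\le nK_0a^{-4}$, we add nothing, so assume the contrary.

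**Step 1: Markets.** We take items from a pool, initially $P$, in a sequence of *markets*. We stop when at most $|P|/(4R)$ items remain. Each agent has a weight $w_i$, initially $1$.

Suppose that market $e$ starts with $N_e$ items in the pool. Let $W=\sum_iw_i$ and $c_i=\lceil nw_i/W\rceil$, so that $\sum_ic_i\le2n$. Apply Lemma 4.1 to $h\alpha kc_i$ copies of each agent $i$, with
$$K=\lfloor N_e/(8nh\alpha k)\rfloor.$$
Call the resulting bundles *packets*, and say that $i$ *owns* the packets of her copies. Let $\tau_{i,e}$ be her largest value for any packet of this market.

Since $N_e>nK_0a^{-4}/(4R)$, a sufficiently large $K_0=R^{O(1)}$ ensures that $K\geq 1$ and
$$c_0\sqrt{\log(2nh\alpha k)}\,K^{-1/4}\le\eta/k.$$
Thus agent $i$ values every packet she owns at least $\tau_{i,e}-\eta/k$.

Split her packets evenly among *tiers* $t=0,\dots,h-1$. Let $S^0$ be the set of all agents. Tier $t$ uses the agents in $S^t$ and their tier-$t$ packets, as follows.

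1. Run $k$ rounds of round-robin, in which the agents of $S^t$ take favorite remaining packets in increasing order of index. Let $Q_i^t$ be the bundle taken by $i$.
2. Run a $q$-repair with threshold $\tau_{i,e}-(\ell+1)\eta$ at level $\ell$, starting from level $0$. Retire an agent when she reaches level $Z+1$. Let $\ell_i^t$ be the final level of $i$, and call the remaining packets *survivors*.
3. Using (R1), *reserve* $q$ acceptable survivors for each active agent.
4. Let $S^{t+1}$ consist of the agents in $S^t$ who own no survivor.

The round-robin and the repair each remove at most $k|S^t|$ packets. Agent $i$ owns $\alpha kc_i$ packets of the tier, so
$$|S^{t+1}|\le\sum_{i\in S^{t+1}}c_i\le\frac2\alpha|S^t|. \tag{4}$$
In particular, $S^h=\emptyset$. At the end of the market, set aside all round-robin bundles and reserved packets. Return all other items to the pool, and double $w_i$ for each $i\in S^1$.

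Each market sets aside at least $nkK\ge N_e/(16h\alpha)$ items, so there are at most $E$ markets. By (4), each market multiplies $W$ by at most $1+2/\alpha$. Hence every weight is at most $n\exp(2E/\alpha)\le2^\kappa$, and each agent belongs to $S^1$ in at most $\kappa$ markets.

**Step 2: The value of a tier.** Fix an agent $i$ and a market $e$, and write $\tau=\tau_{i,e}$. Let $t^*$ be the last tier with $i\in S^{t^*}$. Define her *deficit* by
$$D_{i,e}(t)=k\tau-\max_{j\in S^t}v_i(Q_j^t)+\mu\ell_i^t\eta\quad\text{for }t<t^*,$$
and $D_{i,e}(t)=0$ for $t\ge t^*$. One of her own packets survives in tier $t^*$, so $\ell_i^{t^*}=0$ by (R3). Thus $\ell_i^t\eta\le D_{i,e}(t)/\mu$ for all $t\le t^*$.

A *tier-$t$ share* consists of one round-robin bundle and $\mu$ survivors of tier $t$. By (R3), agent $i$ values every tier-$t$ share at most
$$(k+\mu)\tau-D_{i,e}(t). \tag{5}$$

Now suppose that $t\le t^*$ and that $i$ did not retire in tier $t$. She weakly prefers each of her picks to every later pick, so $v_i(Q_j^t)\le v_i(Q_i^t)$ for $j>i$. For any $j$, her envy is at most $\tau$ minus the value of her last pick. That pick is at least as good as her reserved packets, so
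$$v_i(Q_j^t)-v_i(Q_i^t)\le(\ell_i^t+1)\eta\le D_{i,e}(t)/\mu+\eta. \tag{6}$$
Moreover, she values $Q_i^t$ together with any $\mu$ of her reserved packets at least
$$(k+\mu)\tau-D_{i,e}(t)-D_{i,e}(t)/\mu-(\mu+1)\eta. \tag{7}$$
For $t<t^*$, this follows from (6) and her threshold. For $t=t^*$, each pick is worth at least $\tau-\eta/k$ and each reserved packet at least $\tau-\eta$.

**Step 3: Choosing tiers.** For each agent $i$, choose $\lambda_i\in[b,\kappa h^2b]$ such that, in every market $e$, the numbers
$$D_{i,e}(t)+\lambda_it\qquad(0\le t<h)$$
differ pairwise by at least $b$. This is automatic in markets with $t^*=0$. In each of the at most $\kappa$ other markets, each pair of tiers excludes an open interval of length at most $2b$. The total excluded length is at most $\kappa h(h-1)b$, so a valid $\lambda_i$ exists.

Let $t_{i,e}$ be the minimizing tier, and put $D_i=\sum_eD_{i,e}(t_{i,e})$. Comparison with $t^*$ gives $t_{i,e}\le t^*$ and $D_{i,e}(t_{i,e})\le\lambda_it^*$. Therefore
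$$D_i\le\kappa^2h^3b=\mu a. \tag{8}$$
Her level in each chosen tier is consequently at most $a/\eta=Z$, so she did not retire there. By the choice of $\lambda_i$, every other vector of tiers $(t_e)_e$ with $\sum_et_e\le\sum_et_{i,e}$ satisfies
$$\sum_eD_{i,e}(t_e)\ge D_i+b. \tag{9}$$

Agents with the same vector $(t_{i,e})_e$ form a *class*. Order the classes by nonincreasing $\sum_et_{i,e}$.

**Step 4: The allocation.** In every market, give each agent her round-robin bundle from her chosen tier. By (6) and (8), these bundles together with $F$ are $3a$-ordered within each class, in the original order.

Each agent has $\mu\rho$ reserved packets in each chosen tier. Combine them into $\rho$ objects, each containing $\mu$ packets from every market. Let $f_i$ be agent $i$'s least value for one of her objects. Apply Lemma 4.2 to each class with $3a$ in place of $a$, and add the assigned objects. In the resulting order of a class, nobody envies a later member.

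Every agent has now received one share from her chosen tier in each market. Put $V_i=\sum_e(k+\mu)\tau_{i,e}$. By (7), (8) and Lemma 4.2, agent $i$ values her new items at least
$$V_i-D_i-2a-3\rho a.$$
By (5) and (9), she values the new items of any agent in a later class at most $V_i-D_i-b$. Including $F$, her envy toward that agent is at most $3a+3\rho a-b\le0$.

She values anyone's new items at most $V_i$. So her envy toward any agent is at most
$$D_i+3a+3\rho a\le2\mu a\le R^{1/4}a.$$
Concatenating the orders of the classes shows that the allocation is $R^{1/4}a$-ordered.

**Step 5: Unallocated items.** By (4), each market has $\sum_{t\ge1}|S^t|\le4n/\alpha$. The number of its packets that are set aside but not allocated is therefore at most
$$4nk/\alpha+2nq\le nk/(4R).$$
At least $nk$ of its packets are allocated, and all its packets have the same size. Hence at most $|P|/(4R)$ items are lost in this way over all markets. At most $|P|/(4R)$ more remain in the pool. Every step takes polynomial time. ∎

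## 5 Lower Bound for General Valuations

A *general* valuation is only required to be monotone. In round $t$, the algorithm learns its values on the subsets of $M_t$. Identical general valuations need no adjustments [16]. For nonidentical ones, the trivial upper bound is tight.

**Theorem 5.1.** *For two agents with general valuations, every deterministic online EF1 algorithm makes $\Omega(T^2)$ adjustments in the worst case.*

*Proof.* Let $t$ be a multiple of $4$. After round $t$, some agent $j$ holds a bundle $X$ with $|X|\ge t/2$. Let $i$ be the other agent, let $G$ consist of the next four items, and let $H$ exceed all values defined so far. Extend the valuations to $S\subseteq M_{t+4}$ by
$$v_j(S)=\begin{cases}H&\text{if }|S\cap G|\ge2,\\ v_j(S\cap M_t)&\text{otherwise,}\end{cases}\qquad v_i(S)=\begin{cases}H+|S\cap X|&\text{if }S\cap G\ne\emptyset,\\ v_i(S\cap M_t)&\text{otherwise.}\end{cases}$$
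Both extensions are monotone.

Let $A=A^{t+4}$. If $j$ held at most one item of $G$, she would envy $A_i$ after the removal of any item. So she holds at least two. EF1 for agent $i$ then requires $|A_i\cap X|\ge|A_j\cap X|-1$. Thus at least $(|X|-1)/2\ge t/4-1/2$ items have changed owner during these four rounds. Summing over $t$ gives $\Omega(T^2)$. ∎

## 6 Conclusion and Future Work

For nonnegative additive valuations, the number of adjustments needed to maintain EF1 is $T^{1+o(1)}$, even when the number of agents grows with $T$. Several questions remain.

- We do not know whether $O(T)$ adjustments suffice with a constant independent of $n$. A version of Lemma 4.2 with polylogarithmic $\rho$ would give $T\log T\cdot\mathrm{polylog}(n)$.
- A single round of Algorithm 2 may be expensive. Can every round be handled with $T^{o(1)}$ adjustments, uniformly in $n$?
- In Yang's layer algorithm, no agent's value ever decreases. Our rebuilds do not guarantee this. Is that property compatible with an almost linear bound?
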